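# ON THE MEMORY NEEDED FOR EFFICIENT RECURSIVE ESTIMATION OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Summary

Let $f$ be a density with $\|f^{(r)}\|_{L_2}\le Q$, and let $f^{(p)}$, $0\le p<r$, be estimated from independent observations. We consider all estimators whose value at a point is read from a state, which is updated from the previous state at that point and the new observation. The updating rule is arbitrary and may be nonlinear or randomized. If the state has at most $n^M$ values, $M\ge1$, we show that the upper limit of the ratio of the maximal mean integrated square error to the minimax risk is at least $1+cM^{-\kappa}$, where $c,\kappa>0$ depend only on $r$ and $p$. With a nondecreasing allowance of $b_n$ bits per point, the minimax constant can be attained if and only if $b_n/\log n\to\infty$. It is not attained by any such recursion in finitely many real variables whose size and Lipschitz constants grow at most polynomially.

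*AMS subject classification:* Primary 62G07; Secondary 62C20, 62L12.

*Key words and phrases:* Recursive estimator, density derivatives, Pinsker constant, memory, lower bound.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with common density $f$. Fix integers $r>p\ge0$ and a number $Q>0$, and write $q=r-p$ and $\alpha=q/(2r+1)$. Let $\mathcal F$ be the class of densities on the line with $f^{(r-1)}$ absolutely continuous and $\|f^{(r)}\|_{L_2}\le Q$. For a sequence $T=\{T_n\}$ of estimators of $f^{(p)}$ put

$$R_n(T)=\sup_{f\in\mathcal F}\mathrm E_f\|T_n-f^{(p)}\|_{L_2}^2 .$$

Cheng [3] studied the estimator

$$f_n^{(p)}(x)=n^{-1}\sum_{i=1}^n c_i^{-(p+1)}K[(x-X_i)/c_i],\tag{1.1}$$

which for $p=0$ goes back to Wolverton and Wagner [15] and Yamato [16]. For a suitable kernel and bandwidths, the proof of his Theorem 2.2 gives $R_n=O(n^{-2\alpha})$. Only the constant in this bound can be improved, since the minimax risk over all estimators is asymptotic to

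$$R_n^*=\frac1{\pi n}\int_0^{\Omega_n}\omega^{2p}\{1-(\omega/\Omega_n)^q\}\,d\omega,\qquad \Omega_n^{2r+1}=\frac{\pi Q^2(2r+1)(r+p+1)}{q}\,n,\tag{1.2}$$

a constant multiple of $n^{-2\alpha}$. This is the bound of Pinsker [12]. See Efroimovich and Pinsker [6], Schipper [14] and Dalelane [5] for densities, and Efromovich [7] for derivatives. We call $T$ *efficient* if $\limsup R_n(T)/R_n^*\le1$.

The attraction of (1.1) is that its value at $x$ is updated without reference to past data or to other points. We ask whether an estimator with this property can be efficient. Call $T$ *recursive with $N_n$ states* if

$$S_n(x)=\Phi_n(x,S_{n-1}(x),X_n)\in\{1,\dots,N_n\},\qquad T_n(x)=\Psi_n(x,S_n(x)),\tag{1.3}$$

where $S_0(x)$ is nonrandom and $\Phi_n,\Psi_n$ are arbitrary Borel functions. These functions may also depend on a random seed independent of the data, whose storage is not counted. Some restriction on the state is needed, because one real number can encode the whole sample. The case $N_n=n^M$ corresponds to $M$ words of $\log_2n$ bits at each point.

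The known comparisons concern particular linear recursions. For a given kernel and a given smooth density, Hall and Patil [10] and Mokkadem, Pelletier and Slaoui [11] optimized the weights and bandwidths of recursive kernel estimators, and found a constant loss relative to the ordinary kernel estimator. Comte and Marie [4] obtained minimax rates and studied bandwidth selection. These results leave open whether a more ingenious rule removes the loss, as it does in regular parametric models (Fabian [8]). Quan and Lin [13] bound the total memory needed for optimal rates in one-pass regression, and Zhu and Lafferty [17] find exact constants when the final estimate is compressed. Neither result applies to (1.3), where the total memory over all $x$ is unlimited.

In this paper we show that no rule (1.3) with polynomially many states is efficient (Theorem 2.1), and that any superpolynomial number of states suffices (Theorem 2.2). The lower bound carries over to polynomially stable recursions in finitely many real variables (Theorem 2.3).

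The size of the final state does not explain this, since $M\log_2 n$ bits can hold an unbounded number of standardized statistics to any fixed accuracy. The obstacle is the cost of accumulating them, which limits the state to $O(M)$ directions of the score. Early in the sample these directions must be chosen without knowing at which sample size $f$ will be least favorable, and different sample sizes require different directions.

## 2. Main results

We begin with the lower bound. Put

$$\kappa=\frac{7(r+p+1)}{2(2p+1)}.$$

**THEOREM 2.1.** *There is a constant $c>0$, depending only on $r$ and $p$, such that for every $M\ge1$*

$$\liminf_{n\to\infty}\ \inf_T\ \max_{n/2\le m\le n}\frac{R_m(T)}{R_m^*}\ \ge\ 1+cM^{-\kappa},\tag{2.1}$$

*where the infimum is over all estimators* (1.3) *with $N_1,\dots,N_n\le n^M$. This remains true when the norm in $R_m(T)$ is taken over a certain bounded interval depending only on $r,p,Q$ and $M$.*

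PROOF. We use five lemmas. In them, a *chain with $N$ states* is a sequence $S_t=\Phi_t(S_{t-1},X_t)\in\{1,\dots,N\}$ with $S_0$ and the $\Phi_t$ nonrandom, and $|\cdot|$ is the Euclidean norm.

The first lemma bounds the trace of the Fisher information in a state. Barnes, Han and Özgür [1] gave such bounds for a quantized observation. Here sequential computation costs a further logarithmic factor. That phenomenon, and the telescoping sum of informations used below, are due to Braverman, Garg and Woodruff [2], who treated coin tossing. We combine their sum with a martingale argument to obtain a bound that is linear in the explained variance and has a leading term free of the dimension.

**LEMMA 2.1.** *Let $S_t$ be a chain with $N$ states. Let $\chi:R\to R^d$ satisfy $|\chi|\le B$, $\mathrm E\chi(X_1)=0$ and $\mathrm E\langle u,\chi(X_1)\rangle^2\le|u|^2$ for all $u$. If $k,l$ are positive integers and $t\le kl$, then*

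$$\mathrm E\Big|\mathrm E\Big[\sum_{i=1}^t\chi(X_i)\,\Big|\,S_t\Big]\Big|^2\le\frac{8kl\log N+4k^2B^2(2+\log N)^2}{\log(k+1)}.\tag{2.2}$$

PROOF. By freezing the state after time $t$ we may assume $t=kl$. Divide the sample into consecutive blocks $\xi_1,\dots,\xi_k$ of length $l$. Let $Z_j$ be the sum of $\chi$ over $\xi_j$, let $\mathcal A_j=\sigma(\xi_1,\dots,\xi_j)$, and let $\bar S_j=S_{jl}$. For $j>k$ put $\mathcal A_j=\mathcal A_k$ and $\bar S_j=\bar S_k$.

Define $F=\mathrm E[\sum Z_j\mid\bar S_k]$ and $F_j=\mathrm E[F\mid\mathcal A_j]$. By the Markov property, $F_j$ is a function of $\bar S_j$. For $1\le j,h\le k$ let

$$Z_{jh}=\mathrm E[Z_j\mid\bar S_{j-1},\bar S_{j+h-1}].$$

Since $Z_j$ is centered, $\mathcal A_j$-measurable and independent of $\mathcal A_{j-1}$,

$$\mathrm E|F|^2=\sum_{j}\mathrm E\langle F,Z_j\rangle=\sum_j\mathrm E\langle F_{j+h-1}-F_{j-1},Z_{jh}\rangle .$$

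Orthogonality of martingale increments gives $\sum_j\mathrm E|F_{j+h-1}-F_{j-1}|^2\le h\,\mathrm E|F|^2$. By the Schwarz inequality, $h^{-1}\mathrm E|F|^2\le\sum_j\mathrm E|Z_{jh}|^2$. Summing over $h$, we get

$$\log(k+1)\,\mathrm E|F|^2\le\sum_{j,h}\mathrm E|Z_{jh}|^2.\tag{2.3}$$

Let $D_{jh}$ be the Kullback–Leibler divergence of the conditional law of $\xi_j$, given $(\bar S_{j-1},\bar S_{j+h-1})$, from its unconditional law. For $|u|\le1/B$, the inequality $e^y\le1+y+y^2$, $|y|\le1$, gives $\mathrm E\exp\langle u,Z_j\rangle\le\exp(l|u|^2)$. The variational inequality for the divergence then yields $\langle u,Z_{jh}\rangle\le D_{jh}+l|u|^2$. Taking $u$ in the direction of $Z_{jh}$, of length $\min\{(D_{jh}/l)^{1/2},1/B\}$, we obtain

$$|Z_{jh}|^2\le4lD_{jh}+4B^2D_{jh}^2.\tag{2.4}$$

With $\mathrm H$ denoting entropy, independence and the Markov property give

$$\mathrm ED_{jh}=\mathrm H(\bar S_{j+h-1}\mid\mathcal A_{j-1})-\mathrm H(\bar S_{j+h-1}\mid\mathcal A_j).$$

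For each of the fewer than $2k$ values of $j+h-1$, these terms telescope to at most $\log N$. Hence $\sum_{j,h}\mathrm ED_{jh}\le2k\log N$.

Finally, let $P$ be the conditional probability of the observed value of $\bar S_{j+h-1}$ given $\bar S_{j-1}$. The conditional law of $\xi_j$ has density at most $1/P$ with respect to its unconditional law, so $D_{jh}\le\log(1/P)$. Since $\log(1/P)>\log N+y$ has probability at most $e^{-y}$, we have $\mathrm ED_{jh}^2\le(2+\log N)^2$. Now (2.2) follows from (2.3) and (2.4). ∎

We next construct the prior distributions. They are the Gaussian priors of [12], placed on a flat density as in [14] and [5], but with their variances capped.

Fix $V\ge1$ and $0<\varepsilon<1/4$, and put $\varrho=1/(1+3\varepsilon)$. Let $f_0$ be a compactly supported $C^\infty$ density equal to $a=\varrho/L$ on $[-\varepsilon L,(1+\varepsilon)L]$. By dilation, take $L$ so large that

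$$\|f_0^{(r)}\|_{L_2}<(1-\varrho^{1/2})Q.$$

Let $w$ be a $C^\infty$ function that vanishes outside this interval, equals 1 on $J=(\varepsilon L,(1-\varepsilon)L)$, and satisfies $\sum_kw^2(y-kL)=1$. The functions

$$(2/\varrho)^{1/2}w(y)\cos\omega y,\qquad(2/\varrho)^{1/2}w(y)\sin\omega y,\qquad\omega=2\pi j/L,\quad j\ge1,$$

are orthonormal under $f_0$. Let $\psi$ be the vector of those with $\log n\le\omega\le\Omega_n$. Its dimension is $d=O(\Omega_n)=O(n^{1/3})$. Put $\mu=\int\psi f_0$ and $\phi=\psi-\mu$. By Bessel's inequality $|\mu|\to0$. Under $f_0$ the covariance of $\phi$ is $\Gamma=I-\mu\mu'$, and $\sup|\phi|^2=O(n^{1/3})$.

For $\theta\in R^d$ let $\bar\theta$ be the nearest point of the ball $|\theta|\le n^{-3/10}$, and set

$$g_\theta=\langle\bar\theta,\phi\rangle,\qquad f_\theta=f_0(1+g_\theta).$$

Then $\sup_\theta\|g_\theta\|_\infty\to0$, so $f_\theta$ is a density for large $n$. We write $\mathrm P_\theta$ and $\mathrm E_\theta$ for sampling from $f_\theta$.

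A function $\sigma$ on $[0,1]$ will be identified with the diagonal matrix having entry $\sigma(\omega/\Omega_n)$ at each coordinate of frequency $\omega$. For $2^{-\alpha}\le z\le1$ define

$$m=\lceil z^{1/\alpha}n\rceil,\qquad s_z(u)=\min\{V,(zu^{-q}-1)_+\},\qquad\lambda_z=\frac{s_z}{1+s_z}.$$

Thus $n/2\le m\le n$, and

$$z\lambda_z(u)=(z-u^q)_+-\Big(\frac z{V+1}-u^q\Big)_+.\tag{2.5}$$

Under $\mathrm P^z$, let $\theta$ be centered normal with covariance $s_z/m$, and let the observations be drawn from $f_\theta$.

For $x\in J$ put $e=(\pi a/\Omega_n^{2p+1})^{1/2}\phi^{(p)}(x)$ and $\vartheta=m^{1/2}\langle\bar\theta,e\rangle$. Then

$$f_\theta^{(p)}(x)-f_0^{(p)}(x)=\Big(\frac{a\Omega_n^{2p+1}}{\pi m}\Big)^{1/2}\vartheta .\tag{2.6}$$

Pairing sines with cosines produces a Riemann sum, so for continuous $\sigma$

$$\langle e,\sigma e\rangle\to\int_0^1\sigma(u)u^{2p}du.\tag{2.7}$$

Below, $M,V,\varepsilon$ and finitely many values of $z$ are fixed. All remainders are uniform in $x\in J$ and in the chains and statistics considered. A quantity is called *negligible* if it is smaller in order than every power of $1/n$.

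**LEMMA 2.2.** *Under $\mathrm P^z$, the events $|\theta|\ge n^{-3/10}$ and $f_\theta\notin\mathcal F$ have negligible probability.*

PROOF. The variable $|\theta|^2$ is stochastically smaller than $2V/n$ times a chi-square variable with $O(n^{1/3})$ degrees of freedom. This proves the first assertion.

Off the first event, $f_\theta=(1-\langle\theta,\mu\rangle)f_0+wP$. Here $P$ is a trigonometric polynomial of period $L$, and

$$\|wP^{(r)}\|_{L_2}^2=\int_0^L(P^{(r)})^2=a\sum_j\omega_j^{2r}\theta_j^2,$$

where $\omega_j$ is the frequency of coordinate $j$. By (1.2), the last sum has mean at most

$$\frac{\varrho\,\Omega_n^{2r+1}}{\pi m}\int_0^1u^{2r}(zu^{-q}-1)_+du+o(1)=\varrho Q^2+o(1).$$

It is a sum of independent chi-square variables with weights $O(1/\Omega_n)$, so it exceeds its mean by any fixed amount with negligible probability. All frequencies are at least $\log n$, so the other terms in the Leibniz expansion of $(wP)^{(r)}$ have norm $o(\|wP^{(r)}\|_{L_2})$. The choice of $L$ completes the proof. ∎

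Let $G_t$ be the gradient in $\theta$ of the log likelihood of $X_1,\dots,X_t$. Inside the ball,

$$G_t=\sum_{i\le t}\frac{\phi(X_i)}{1+g_\theta(X_i)},$$

and outside it $|G_t|$ is bounded by a power of $n$ for $t\le n$. By Lemma 2.2, the exterior of the ball makes a negligible contribution to the moments computed below. The likelihood is a Lipschitz function of $\theta$, so Gaussian integration by parts gives

$$\mathrm E^z[\theta\mid X_1,\dots,X_t]=m^{-1}s_z\,\mathrm E^z[G_t\mid X_1,\dots,X_t].\tag{2.8}$$

This is the identity behind the van Trees inequality (see Gill and Levit [9]). We need that inequality with a remainder term.

**LEMMA 2.3.** *Let $v=\lambda_ze$ and $Y=m^{-1/2}\sum_{i\le m}\langle v,\phi(X_i)\rangle$. For every statistic $T$ based on $X_1,\dots,X_m$,*

$$\mathrm E^z(T-\vartheta)^2\ge\int_0^1\lambda_z(u)u^{2p}du+\min\{1,\mathrm E^z(T-Y)^2\}-o(1).$$

PROOF. Put $W=m^{-1/2}\langle v,G_m\rangle$. Given $\theta$ inside the ball, $W$ has mean zero and variance $|v|^2+o(1)$, while

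$$Y-W=m^{-1/2}\sum_{i\le m}\langle v,\phi(X_i)\rangle\frac{g_\theta(X_i)}{1+g_\theta(X_i)}$$

has mean $m^{1/2}\langle v,\Gamma\theta\rangle$ and variance $o(1)$. Since $|\mu|\to0$ and $m^{1/2}\theta$ has covariance at most $VI$,

$$\vartheta-Y=\big\{m^{1/2}\langle(1-\lambda_z)e,\theta\rangle-W\big\}+o(1)\qquad\text{in }L_2(\mathrm P^z).$$

Because $s_z(1-\lambda_z)=\lambda_z$, (2.8) shows that the term in braces has conditional mean zero given the data. By (2.7), its second moment is

$$\langle e,\{s_z(1-\lambda_z)^2+\lambda_z^2\}e\rangle+o(1)=\int_0^1\lambda_z(u)u^{2p}du+o(1).$$

Hence the posterior mean $\hat\vartheta$ differs from $Y$ by $o(1)$ in $L_2$, and the lemma follows from

$$\mathrm E^z(T-\vartheta)^2=\mathrm E^z(\hat\vartheta-\vartheta)^2+\mathrm E^z(T-\hat\vartheta)^2.\qquad∎$$

The rule at $x$ sees every observation, including distant ones, and it might use them to learn $z$. The next lemma shows that it cannot do so early in the sample.

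**LEMMA 2.4.** *Let $\tau=1/(300VM^{1/2})$. For large $n$, every chain with at most $n^M$ states and every $t\le\tau n$, the laws of $S_t$ under $\mathrm P^z$ and $\mathrm P_0$ differ by at most $1/12$ on every set.*

PROOF. For $\theta$ inside the ball, $\phi/(1+g_\theta)$ is centered under $f_\theta$ and has covariance at most $(1+o(1))I$. Let $t'\ge\max(t,n^{1/2})$. Apply Lemma 2.1 with $k=\lceil n^{1/20}\rceil$, $l=\lceil t'/k\rceil$ and $B^2=O(n^{1/3})$. The resulting bound is at most $(160M+o(1))t'$. Thus, for large $n$,

$$\mathrm E_\theta\big|\mathrm E_\theta[G_t\mid S_t]\big|^2\le200Mt'.\tag{2.9}$$

Take $t'=\tau n$. By (2.8), Jensen's inequality and $m\ge n/2$, we have, up to a negligible term,

$$\mathrm E^z\big|\mathrm E^z[\bar\theta\mid S_t]\big|^2\le(2V/n)^2\,200M\tau n .$$

Let $D_t$ be the divergence of the law of $S_t$ under $\mathrm P^z$ from its law under $\mathrm P_0$. Under $\mathrm P^z$, the conditional density of $X_{t+1}$ given $S_t$ is $f_0(1+\langle\mathrm E^z[\bar\theta\mid S_t],\phi\rangle)$. Now $S_{t+1}$ is a function of $(S_t,X_{t+1})$, the divergence is at most the chi-square distance, and $\Gamma\le I$. The chain rule therefore gives

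$$D_{t+1}\le D_t+\mathrm E^z\big|\mathrm E^z[\bar\theta\mid S_t]\big|^2 .$$

Hence $D_t\le800M\tau^2V^2+o(1)$ for $t\le\tau n$. The variation distance is at most $(D_t/2)^{1/2}\le1/15+o(1)$. ∎

Now let

$$H=\lceil1000M\rceil,\qquad\Delta=\frac{1-2^{-\alpha}}{3H},\qquad z_i=2^{-\alpha}+i\Delta,\quad1\le i\le3H.$$

Write $m_i,v_i,Y_i$ for the quantities belonging to $z_i$.

**LEMMA 2.5.** *There is $c_1\in(0,1]$, depending only on $r$ and $p$, such that for every chain with at most $n^M$ states and all functions $T^{(i)}$ of $S_{m_i}$,*

$$\frac1{3H}\sum_{i=1}^{3H}\min\{1,\mathrm E^{z_i}(T^{(i)}-Y_i)^2\}\ge c_1V^{-1}M^{-7/2}-o(1).$$

PROOF. Let $l=\lceil n^{1/2}\rceil$, and consider the first $k=\lfloor\tau n/l\rfloor$ blocks of length $l$. Let $Z_b$ be $l^{-1/2}$ times the sum of $\phi$ over block $b$. Let $S^{b,s}$ be the state reached at the end of that block when it is entered in state $s$. Define

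$$\gamma_\theta(b,s;v)=\mathrm E_\theta\operatorname{Var}_\theta\big(\langle v,Z_b\rangle\mid S^{b,s}\big).$$

Fix $\theta$, and condition on $S_l,S_{2l},\dots,S_{kl}$ and on all observations after time $kl$. Then $T^{(i)}$ is determined. The blocks remain independent, because prescribing the boundary states restricts each block separately. Their conditional variances add, and $m_i\le n$, so

$$\mathrm E_\theta(T^{(i)}-Y_i)^2\ge\frac ln\sum_{b=1}^k\mathrm E_\theta\,\gamma_\theta(b,S_{(b-1)l};v_i).\tag{2.10}$$

We claim that, uniformly in $\theta$, $b$ and $s$,

$$\gamma_\theta(b,s;v_i)\ge\gamma_0(b,s;v_i)-o(1).\tag{2.11}$$

Let $\zeta=\langle v_i,Z_b\rangle$ and $\hat\zeta=\mathrm E_\theta[\zeta\mid S^{b,s}]$, and let brackets denote truncation to $[-A,A]$. The laws of one block under $f_\theta$ and $f_0$ have divergence at most $l|\bar\theta|^2=o(1)$. Also $\mathrm E_0\zeta^4=O(1+n^{1/3}/l)=O(1)$, so $\mathrm E_0(\zeta-[\zeta])^2=O(A^{-2})$. Since $[\hat\zeta]$ is a function of $S^{b,s}$,

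$$\gamma_\theta\ge\mathrm E_\theta([\zeta]-[\hat\zeta])^2\ge\mathrm E_0([\zeta]-[\hat\zeta])^2-A^2o(1)\ge\gamma_0-O(1/A)-A^2o(1).$$

Letting $A\to\infty$ slowly proves (2.11).

For $1\le h\le H$ form the second difference

$$y_h=z_{3h-2}v_{3h-2}-2z_{3h-1}v_{3h-1}+z_{3h}v_{3h}.$$

By (2.5), $y_h=\sigma_he$, where $\sigma_h(u)$ vanishes unless $u^q$ or $(V+1)u^q$ lies in $(z_{3h-2},z_{3h})$. Since $1/2<z_i\le1$ and $V\ge1$, all these ranges of $u$ are disjoint, so the $y_h$ are orthogonal. On the first of its two ranges, $\sigma_h(u)=\Delta-|u^q-z_{3h-1}|$. By (2.7), for large $n$,

$$|y_h|^2\ge32c_0\Delta^3,$$

with $c_0\in(0,1]$ depending only on $r$ and $p$.

Fix $b$ and $s$, and let $\mathcal I$ be the covariance matrix of $\mathrm E_0[Z_b\mid S^{b,s}]$ under $\mathrm P_0$. Then $\gamma_0(b,s;v)=\langle v,(\Gamma-\mathcal I)v\rangle$. Applying (2.9) with $\theta=0$ and $t=t'=l$ to the chain started at $s$, we find

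$$\sum_{h=1}^H\frac{\langle y_h,\mathcal Iy_h\rangle}{|y_h|^2}\le\operatorname{tr}\mathcal I\le200M\le H/5 .$$

At least half of the terms on the left are at most $2/5$. For these $h$ and large $n$,

$$\gamma_0(b,s;y_h)\ge|y_h|^2/2\ge16c_0\Delta^3.$$

As $\gamma_0^{1/2}$ is a seminorm in $v$, one of the three vectors $v_i$ forming $y_h$ then satisfies $\gamma_0(b,s;v_i)\ge c_0\Delta^3$. Thus every state $s$ belongs to

$$A_{bi}=\{s:\gamma_0(b,s;v_i)\ge c_0\Delta^3\}$$

for at least one sixth of the indices $i$. By Lemma 2.4,

$$\frac1{3H}\sum_i\mathrm P^{z_i}(S_{(b-1)l}\in A_{bi})\ge\frac1{3H}\sum_i\mathrm P_0(S_{(b-1)l}\in A_{bi})-\frac1{12}\ge\frac1{12}.$$

On the other hand, (2.10) and (2.11) give

$$\mathrm E^{z_i}(T^{(i)}-Y_i)^2\ge c_0\Delta^3\,\frac ln\sum_{b=1}^k\mathrm P^{z_i}(S_{(b-1)l}\in A_{bi})-o(1).$$

The main term on the right is at most 1, and its average over $i$ is at least $c_0\Delta^3\tau/12-o(1)$. Substituting the values of $\Delta$ and $\tau$ proves the lemma. ∎

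PROOF OF THEOREM 2.1. For large $n$ we have $|f_\theta^{(p)}|\le n$ on $J$. Truncating $T_m(x)$ to $[-n,n]$ therefore does not increase the loss there. After this truncation, Lemma 2.2 shows that, up to a negligible term,

$$R_{m_i}(T)\ge\mathrm E^{z_i}\int_J\{T_{m_i}(x)-f_\theta^{(p)}(x)\}^2dx.$$

Put $\beta(z)=\int_0^1(1-u^q/z)_+u^{2p}du$, so that $0<\beta(z)\le1$. By (1.2) and (2.5),

$$R_{m_i}^*=\frac{\Omega_n^{2p+1}}{\pi m_i}\{\beta(z_i)+o(1)\},\qquad\int_0^1\lambda_z(u)u^{2p}du\ge\beta(z)-V^{-1-(2p+1)/q}.$$

For each $x\in J$ and each value of the seed, $S_t(x)$, $t\le n$, is a chain with at most $n^M$ states. Apply (2.6) and Lemmas 2.3 and 2.5, and integrate over $x$ and the seed. Since $a|J|=(1-2\varepsilon)\varrho$, we obtain

$$\frac1{3H}\sum_i\Big\{\frac{\pi m_iR_{m_i}(T)}{(1-2\varepsilon)\varrho\,\Omega_n^{2p+1}}-\beta(z_i)\Big\}\ge c_1V^{-1}M^{-7/2}-V^{-1-(2p+1)/q}-o(1).$$

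Choose $V$ by $V^{(2p+1)/q}=2M^{7/2}/c_1$. The right side becomes $2cM^{-\kappa}-o(1)$, where $2c=(c_1/2)^{2\kappa/7}$. Consequently

$$\max_i\frac{R_{m_i}(T)}{R_{m_i}^*}\ge\frac{1-2\varepsilon}{1+3\varepsilon}\,(1+2cM^{-\kappa})-o(1).$$

The constant $c$ does not depend on $\varepsilon$, so a sufficiently small $\varepsilon$ gives (2.1). Only the loss on $J$ has been used. ∎

*Remarks.* (a) By Jensen's inequality, (2.1) also bounds from below the constant, uniform over $\mathcal F$, in each of the moment inequalities (2.11) of [3]. The factor for the moment of order $2s$ is $(1+cM^{-\kappa})^s$.

(b) A range of sample sizes is necessary in (2.1). If one sample size is announced in advance, a single running sum of the kernel $K_n$ below attains $R_n^*$.

We now show that the restriction to polynomially many states cannot be relaxed.

**THEOREM 2.2.** (i) *There are constants $C$ and $M_0$ such that, for every $M\ge M_0$, some estimator* (1.3) *with $N_n\le n^M$ satisfies*

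$$\limsup_{n\to\infty}R_n(T)/R_n^*\le1+C(M^{-1}\log M)^2 .$$

(ii) *Let $\{N_n\}$ be nondecreasing. An efficient estimator* (1.3) *exists if and only if $\log N_n/\log n\to\infty$.*

PROOF. We use staggered running sums, in the spirit of the on-line estimators of [10]. Extend (1.2) to real $t\ge1$, and let

$$K_t(u)=\frac1{2\pi}\int(i\omega)^p(1-|\omega/\Omega_t|^q)_+e^{i\omega u}d\omega .$$

By Parseval's identity, an average of $\nu$ terms $K_t(x-X_j)$ has risk over $\mathcal F$ at most

$$Q^2\Omega_t^{-2q}+\nu^{-1}\|K_t\|_{L_2}^2=R_t^*\,(1-2\alpha+2\alpha t/\nu).\tag{2.12}$$

We have $\|K_t\|_\infty=O(t^{1/2})$, and integration by parts gives $|K_t(u)|=O(t^{1/2}/|u|)$. Let $\tilde K_t$ be $K_t$ rounded towards zero to a multiple of $t^{-2}$. Then

$$\|\tilde K_t-K_t\|_{L_2}^2\le\int\min(K_t^2,t^{-4})=O(t^{-3/2})=o(R_t^*).$$

Let $0<\delta\le1/2$ and $t_k=(1+\delta)^k$. The $k$th register holds the sum of $\tilde K_{t_k}(x-X_j)$ over $\delta^2t_k<j\le n$, and it is discarded when $n\ge t_{k+1}$. For $t_k\le n<t_{k+1}$, the estimate is this sum divided by its number of terms, which is at least $(1-\delta^2)n$. With $y=n/t_k\in[1,1+\delta)$, (2.12) gives

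$$\frac{R_n(T)}{R_n^*}\le\frac{(1-2\alpha)y^{2\alpha}+2\alpha y^{2\alpha-1}}{1-\delta^2}+o(1)\le1+2\delta^2+o(1).$$

The last step holds because the numerator equals 1 at $y=1$ and has derivative at most $(y-1)/4$.

At most $2+2\log(1/\delta)/\log(1+\delta)$ registers are in use at any time. For large $n$ each has at most $n^4$ values. We omit finitely many registers, reporting zero in their place, so that this holds for all $n$. Taking $\delta$ to be a suitable multiple of $M^{-1}\log M$ proves (i).

For (ii), suppose first that $\log N_n/\log n$ does not tend to infinity. Then $N_1\le\dots\le N_n\le n^M$ for some $M$ and infinitely many $n$, and Theorem 2.1 excludes efficiency.

Conversely, let scheme $j$ be the estimator above with $\delta=1/(j+1)$, and let it have at most $n^{M_j}$ states. Choose integers $n_j$ with $n_{j+1}\ge2(j+2)^2n_j$ such that, for $n\ge n_j$, we have $N_n\ge n^{M_j+M_{j+1}}$ and the risk ratio of scheme $j$ is at most $1+3/(j+1)^2$.

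During $n_j\le n<n_{j+1}$, maintain only registers of schemes $j$ and $j+1$. Report scheme $j$ when $j\ge2$, and report zero before time $n_2$. Every register of scheme $j+1$ needed from time $n_{j+1}$ onwards starts after $n_j$, so it is available. The resulting estimator is efficient. ∎

Finally we return to recursions which, like (1.1), are written in real arithmetic.

**THEOREM 2.3.** *Let the states in* (1.3) *take values in $R^k$, with $k$ fixed. Assume that for some $A\ge1$, all $n\ge2$, and all values of $x$, the observations and the seed,*

(i) *$|S_i(x)|\le n^A$ for $i\le n$;*

(ii) *$\Psi_n(x,\cdot)$ and the maps carrying $S_i(x)$ to $S_n(x)$, $i<n$, are Lipschitz on $R^k$ with constant $n^A$.*

*Then*

$$\limsup_{n\to\infty}R_n(T)/R_n^*\ge1+c\{k(3A+4)\}^{-\kappa}.$$

PROOF. Given $n$, round every coordinate to the nearest multiple of $n^{-2A-3}$ after each of the first $n$ steps. Introduce these roundings one at a time and use (ii). The states change by at most $k^{1/2}n^{-A-2}$, and the estimates at times $n/2\le m\le n$ change by at most $k^{1/2}n^{-2}$. By (i), the rounded recursion has at most $n^{k(3A+4)}$ states for large $n$. On a bounded interval the change in the estimates has $L_2$ norm $o(n^{-\alpha})$, so the last assertion of Theorem 2.1 applies. ∎

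*Remarks.* (a) Theorem 2.3 covers (1.1) with any bounded kernel and with $1/c_n$ of at most polynomial growth. It also covers any Lipschitz function of finitely many such estimators and their running averages. Examples are jackknife combinations, positive parts and soft thresholding.

(b) Data-driven bandwidths and step sizes are covered by Theorem 2.1 whenever the statistics that drive them are part of the state at $x$. Rules that also consult the states at other points lie outside (1.3), and we make no claim about them.

(c) Theorems 2.1 and 2.2 locate the threshold for efficiency exactly. They also show that the least relative excess risk with $n^M$ states lies between two negative powers of $M$. We have not determined its exact order in $M$.

## References

[1] Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information, *J. Mach. Learn. Res.*, **21** (236), 1–30.

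[2] Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams, *Proc. 61st IEEE Symp. Foundations of Computer Science*, 318–329.

[3] Cheng, K. F. (1982). On estimation of a density and its derivatives, *Ann. Inst. Statist. Math.*, **34**, A, 479–489.

[4] Comte, F. and Marie, N. (2019). Bandwidth selection for the Wolverton–Wagner estimator, arXiv:1902.00734.

[5] Dalelane, C. (2005). Exact minimax risk for density estimators in non-integer Sobolev classes, arXiv:math/0504383.

[6] Efroimovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable, *Problems Inform. Transmission*, **18**, 175–189.

[7] Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives, *Ann. Statist.*, **26**, 273–278.

[8] Fabian, V. (1978). On asymptotically efficient recursive estimation, *Ann. Statist.*, **6**, 854–866.

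[9] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

[10] Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators, *IEEE Trans. Inf. Theory*, **40**, 1504–1512.

[11] Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, **139**, 2459–2478.

[12] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission*, **16**, 120–133.

[13] Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

[14] Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions, *Math. Methods Statist.*, **5**, 253–274.

[15] Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inf. Theory*, IT-**15**, 258–265.

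[16] Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode, *Bull. Math. Statist.*, **14**, 1–12.

[17] Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids, *Inf. Inference*, **7**, 31–82.
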